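\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Ss}{\mathbb S}
\newcommand{\OPS}{\mathrm{OPS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Imq}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\title{Extrinsic MANOVA with Arbitrarily Many Landmarks and Groups:\\ A Dimension-Free Null Approximation, Minimax Rates,\\ and the Cost of Orientation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

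\begin{abstract}
After registration, the oriented projective shape (OPS) of $q+5$ labeled points in space is a point of $(\Ss^3)^q$. Alamoudi, Paige, and Patrangenaru proved that a covariance-weighted statistic for equality of $g$ extrinsic OPS means has a $\chi^2_{3q(g-1)}$ null limit when $q$, $g$, and the distributions are fixed and the extrinsic covariances are positive definite. We construct a statistic that is asymptotically equal to theirs in that setting and follows the same chi-square law up to an error depending only on sample size and a kurtosis bound. The numbers of landmarks and groups are unrestricted, covariances may be singular, and mean resultant lengths may be arbitrarily small. The test is consistent against every fixed alternative, including antipodal means. We also find the smallest detectable squared separation of the means, for groups of size $m$ with bounded covariance operators and resultants at least $\rho$. Its order is $\sqrt{gq}/(m\rho^2)$ when $m\rho^2\ge C\log(gq)$, and this logarithmic threshold is sharp up to a constant. For fixed $g$ we determine the separation in all regimes, up to constant factors and a constant in the exponent. Orientation contributes the additional term $q\exp\{-c\rho\sqrt{m\min(m,\log(eq))}\}$.
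\end{abstract}

\section{Introduction}
A configuration of landmarks recovered from uncalibrated images is known only up to a projective transformation. If the sign of each homogeneous coordinate vector is kept and five landmarks serve as a frame, each of the other $q$ landmarks gives a direction in $\Ss^3$. Populations of such oriented projective shapes can be compared through their extrinsic means, whose large-sample theory is given in \cite{BhPa}. Alamoudi, Paige, and Patrangenaru \cite[Theorem~4.1]{APP} introduced a MANOVA statistic $T_n^{\OPS}$ for $g$ populations and proved that its null limit is $\chi^2_{3q(g-1)}$. Their theorem fixes $q$, $g$, and the distributions, and requires positive definite extrinsic covariances. The statistic is undefined if some group has at most $3q$ observations, which happens in their facial data already for $q=2$, and it can miss antipodal means. Their inverse-free procedure \cite[Section~5]{APP} avoids these two difficulties, but it too is justified only for a fixed dimension and fixed distributions.

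The purpose of this article is to remove these restrictions and to determine what can be detected once they are removed. Multisample tests in fixed dimension are available for directions and shapes \cite{AmDrWo,LeSwVe} and for Fr\'echet means on Riemannian manifolds \cite{Pal}. Paindaveine and Verdebout \cite{PaVe1,PaVe2} treat vanishing resultants and growing dimension for one rotationally symmetric sample on one sphere. High-dimensional tests for Euclidean means \cite{ChQi,WaXu} do not apply directly, because equal extrinsic means allow different ambient means, with an unknown length for each group and landmark.

We obtain two main results. First, quaternion products of batch means give contrasts that are exactly centered under the null hypothesis. A quadratic form in these contrasts, calibrated by sign changes, yields a statistic whose null distribution is close to $\chi^2_{3q(g-1)}$ uniformly in $q$, $g$, the covariances, and the resultants, subject to a kurtosis bound (Theorem~\ref{thm:main}). Under the hypotheses of \cite{APP} it equals $T_n^{\OPS}+o_p(1)$, so their theorem is a special case. Second, we establish minimax separation rates (Theorem~\ref{thm:minimax}). Differences between the axes of the means can be detected at a Euclidean rate. Reversals along a common axis are much harder to detect when the resultants are small or the landmarks are numerous.

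Several of the tools come from earlier work. The quadratic form without diagonal terms is that of Chen and Qin \cite{ChQi}, and its calibration by random signs under arbitrary covariances follows Wang and Xu \cite{WaXu}. We analyze it by the invariance method of \cite{MOO}; the resulting exponent $1/14$ also occurs in \cite{HLDG}. Incomplete $U$-statistics were used to test polynomial constraints near singular points in \cite{StDrLe}. The Euclidean lower bound is Ingster's argument \cite{InSu}. The analysis of reversals uses polynomial approximation and moment matching \cite{LeNeSp,CaLo}, which were applied to convex null hypotheses in \cite{BlCaGu}. It is closest to the Chebyshev method of Wu and Yang \cite{WuYa} for support-size estimation, where an exponent of the same type appears.

\section{Quaternion Contrasts on a Product of Spheres}
We work in a fixed-sign registration \cite[Proposition~2.1]{APP}, so that observations lie in $\mathcal M=(\Ss^3)^q\subset\R^{4q}$. Identify $\R^4$ with the quaternions, with product $\odot$, conjugate $x^\dagger$, and imaginary part $\Imq x\in\R^3$. Define the $4\times3$ matrix $B(x)$ by $B(x)^\top y=\Imq(y\odot x^\dagger)$. It is linear in $x$, and for $\norm x=1$ its columns form an orthonormal basis of $T_x\Ss^3$. Conjugation and multiplicativity of the norm give
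\begin{equation}\label{eq:B}
 B(x)^\top y=-B(y)^\top x,\qquad
 \norm{B(x)^\top y}=\norm x\,\norm y\sin\angle(x,y).
\end{equation}
For $x=(x^1,\ldots,x^q)\in\R^{4q}$, let $B(x)$ be block diagonal with blocks $B(x^s)$.

For $y=(y_1,\ldots,y_g)\in(\R^{4q})^g$, let $\psi(y)$ be the vector with blocks
\begin{equation}\label{eq:psi}
 \psi_{ab}^s(y)=B(y_a^s)^\top y_b^s,\qquad 1\le a<b\le g,\quad 1\le s\le q.
\end{equation}
For any vector $w$ indexed in this way, $w^\circ$ denotes the subvector with $a=1$. Its dimension is
\[
 p=3q(g-1).
\]
We write $F_p$ for the $\chi^2_p$ distribution function. For matrices, $\norm\cdot$ is the operator norm and $\norm\cdot_F$ the Frobenius norm. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

\section{Extrinsic Means and Batch Contrasts}
\subsection{The Sampling Model}
For $a=1,\ldots,g$, with $g\ge2$, let $Y_{a,1},\ldots,Y_{a,n_a}$ be i.i.d.\ in $\mathcal M$, and let the groups be independent. Landmarks within an observation may be dependent. Put $n=\sum_an_a$ and $m=\min_an_a\ge3$. Group $a$ has ambient mean $\mu_a$, ambient covariance $\Sigma_a$, and sample mean $\bar Y_a$. Its resultants $\rho_a^s=\norm{\mu_a^s}$ are assumed positive, so that the extrinsic mean $\mu_{a,E}$, with blocks $\mu_a^s/\rho_a^s$, is defined. With $\mathsf R_a=\diag(\rho_a^sI_3)_{s\le q}$, the extrinsic covariance is
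\[
 \Sigma_{a,E}=\mathsf R_a^{-1}B(\mu_{a,E})^\top\Sigma_aB(\mu_{a,E})\mathsf R_a^{-1}.
\]
The null hypothesis and the squared separation are
\[
 H_0:\mu_{1,E}=\cdots=\mu_{g,E},\qquad
 \Delta=\frac1g\sum_{a<b}\norm{\mu_{a,E}-\mu_{b,E}}^2.
\]
Thus $\Delta\le gq$ is the sum of squared deviations of the extrinsic means from their average.

Let $\varphi_{ab}^s$ be the angle between $\mu_a^s$ and $\mu_b^s$, and put $D=\sum_{a<b}\sum_s\sin^2\varphi_{ab}^s$. Call a triple $(a,b,s)$ with $a<b$ \emph{reversed} if $\varphi_{ab}^s\ge2\pi/3$, and let $R$ be the number of reversed triples. Since $2-2\cos\varphi\le4\sin^2\varphi$ for $\varphi\le2\pi/3$,
\begin{equation}\label{eq:split}
 g\Delta\le4D+4R.
\end{equation}

We recall the statistic of \cite{APP}. Let $\bar Y_{a,E}$ be the blockwise normalization of $\bar Y_a$, let $\widehat N_a$ be the differential of this normalization at $\bar Y_a$, and let $\widehat\Sigma_a$ be the sample covariance. Let $v_n$ be the blockwise normalization of $\sum_an_a\bar Y_{a,E}$. With $u_a=B(v_n)^\top(\bar Y_{a,E}-v_n)$ and $G_a=B(v_n)^\top\widehat N_a\widehat\Sigma_a\widehat N_a^\top B(v_n)$,
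\[
 T_n^{\OPS}=\min_{c\in\R^{3q}}\sum_an_a(u_a-c)^\top G_a^{-1}(u_a-c).
\]
By the \emph{classical conditions} we mean the hypotheses of \cite[Theorem~4.1]{APP}: $q$, $g$, and the distributions are fixed, $H_0$ holds, every $\Sigma_{a,E}$ is positive definite, and $n\to\infty$ with $n_a/n\to\lambda_a\in(0,1)$.

\subsection{Unbiased Contrasts and Reversals}
For $\kappa\ge3$, call a centered random vector $\xi$ \emph{$\kappa$-regular} if
\[
 E\langle v,\xi\rangle^4\le\kappa\,(E\langle v,\xi\rangle^2)^2\quad\text{for all }v.
\]
From now on, $\kappa\ge3$ is such that every $Y_{a,1}-\mu_a$ is $\kappa$-regular. A finite $\kappa$ exists for any given distributions on $\mathcal M$, because norms on a finite-dimensional space are equivalent.

Choose an integer $K$ with $2\le K\le m-1$. From group $a$ form disjoint batches $k=0,\ldots,K$ of size $h_a=\lfloor n_a/(K+1)\rfloor$, with means $X_{a,k}$. Put $h=\min_ah_a$, so that $Kh\ge m/3$. The batches with $k=0$ form the \emph{pilot sample}. The others give the i.i.d.\ contrasts
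\[
 W_k=\psi(X_{1,k},\ldots,X_{g,k}),\qquad k=1,\ldots,K.
\]
Write $\theta=\psi(\mu_1,\ldots,\mu_g)$ and $\Gamma=\cov(W_1)$.

\begin{proposition}[Moments of the contrasts]\label{prop:mom}
\leavevmode
\begin{enumerate}
\item[(a)] Linear images and concatenations of independent $\kappa$-regular vectors are $\kappa$-regular. A bilinear form in two independent $\kappa$-regular vectors is $\kappa^2$-regular.
\item[(b)] $EW_1=\theta$, and $W_1-\theta$ is $81\kappa^2$-regular.
\item[(c)] Under $H_0$, $\theta=0$. If in addition some $\Sigma_{a,E}$ is nonzero, then $\cov(W_1^\circ)\ne0$.
\end{enumerate}
\end{proposition}
\begin{proof}
For independent centered scalars, $E(\sum_i\xi_i)^4=\sum_iE\xi_i^4+3\sum_{i\ne j}E\xi_i^2E\xi_j^2$, which gives the first assertion of (a). For a bilinear form $f(\xi,\zeta)$, write $E(f^2\mid\zeta)=\sum_i\langle v_i,\zeta\rangle^2$. Conditioning on $\zeta$ and applying Minkowski's inequality gives
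\[
 Ef^4\le\kappa E\Bigl(\sum_i\langle v_i,\zeta\rangle^2\Bigr)^2\le\kappa^2(Ef^2)^2.
\]

Put $e_a=X_{a,1}-\mu_a$. By \eqref{eq:psi}, a linear functional of $W_1-\theta$ has the form $f_1+f_2$, where $f_1$ is linear in $(e_1,\ldots,e_g)$ and $f_2=\sum_{a<b}f_{ab}(e_a,e_b)$ with each $f_{ab}$ bilinear. These terms are centered and mutually uncorrelated. For $I\subset\{1,\ldots,g\}$, let $f_I$ be the sum of the $f_{ab}$ with exactly one index in $I$. By (a),
$\norm{f_I}_{L^4}\le\sqrt\kappa\norm{f_I}_{L^2}\le\sqrt\kappa\norm{f_2}_{L^2}$.
Since $f_2$ is twice the average of $f_I$ over all $I$, we obtain $\norm{f_1+f_2}_{L^4}\le3\sqrt\kappa\norm{f_1+f_2}_{L^2}$. This proves (b).

Under $H_0$, with common mean $\nu$, \eqref{eq:B} gives $\theta=0$ and shows that the linear part of $W_1^\circ$ has blocks
\begin{equation}\label{eq:linear}
 \mathsf R_1B(\nu)^\top e_a-\mathsf R_aB(\nu)^\top e_1,\qquad a=2,\ldots,g.
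\end{equation}
Their covariance vanishes only if every $\Sigma_{a,E}$ does.
\end{proof}

The contrasts also have mean zero for antipodal means, so signs need a separate check. We use the following consequence of the bounded differences inequality. The mean $\bar Z$ of $j$ i.i.d.\ unit vectors satisfies $E\norm{\bar Z-E\bar Z}\le j^{-1/2}$, and hence
\begin{equation}\label{eq:conc}
 P\bigl\{\norm{\bar Z-E\bar Z}>(1+\sqrt{2x})/\sqrt j\bigr\}\le e^{-x},\qquad x>0.
\end{equation}
For $0<\tau<1$, put $r_\tau=\{1+\sqrt{2\log(gq/\tau)}\}/\sqrt m$. Let $\mathcal E_\tau$ be the event that, for some $a,b,s$,
\[
 \min(\norm{\bar Y_a^s},\norm{\bar Y_b^s})\ge2r_\tau
 \quad\text{and}\quad\langle\bar Y_a^s,\bar Y_b^s\rangle<0.
\]

\begin{proposition}[Visible reversals]\label{prop:screen}
Under $H_0$, $P(\mathcal E_\tau)\le\tau$. If $R\ge1$ and all resultants are at least $4r_\tau$, then $P(\mathcal E_\tau)\ge1-\tau$.
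\end{proposition}
\begin{proof}
By \eqref{eq:conc}, with probability at least $1-\tau$ we have $\norm{\bar Y_a^s-\mu_a^s}\le r_\tau$ for all $a,s$. On this event, a sample mean of length at least $2r_\tau$ is within angle $\pi/6$ of its population mean, which excludes $\mathcal E_\tau$ under $H_0$. If all resultants are at least $4r_\tau$, each sample mean has length at least $3r_\tau$ and angular error at most $\arcsin(1/4)<\pi/12$. A reversed triple then has sample angle greater than $\pi/2$.
\end{proof}

\section{A Dimension-Free OPS MANOVA Statistic}
A \emph{weight} is a positive semidefinite matrix $A$, computed from the pilot sample, such that $w^\top Aw>0$ whenever $w^\circ\ne0$. For $\varepsilon\in\{-1,1\}^K$, define
\[
 S(\varepsilon)=\sum_{j\ne k}\varepsilon_j\varepsilon_kW_j^\top AW_k,\qquad
 S=S(1,\ldots,1),\qquad U=P_\varepsilon\{S(\varepsilon)<S\},
\]
where $P_\varepsilon$ refers to uniform signs with the data held fixed. The statistic is
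\begin{equation}\label{eq:T}
 \boxed{T_n^\star=F_p^{-1}(U)\ \text{ outside }\mathcal E_{1/K},\qquad
 T_n^\star=+\infty\ \text{ on }\mathcal E_{1/K}.}
\end{equation}
It is defined for every data set. The test of nominal level $\alpha$ rejects when $T_n^\star>F_p^{-1}(1-\alpha)$.

The weight corresponding to $T_n^{\OPS}$ is the following. Let $\widehat J_a$ be the derivative of $\psi^\circ$ with respect to $y_a$ at the pilot means, and let $\widehat\Sigma_{a,0}$ be the empirical covariance of the pilot batch of group $a$. Define $A_{\rm cov}$ by
\[
 w^\top A_{\rm cov}w=(w^\circ)^\top(\widehat G+h^{-1}I_p)^{-1}w^\circ,\qquad
 \widehat G=\sum_a\frac h{h_a}\widehat J_a\widehat\Sigma_{a,0}\widehat J_a^\top.
\]
For any weight, the signal and noise levels are
\[
 d=\theta^\top A\theta,\qquad \sigma=\norm{A^{1/2}\Gamma A^{1/2}}_F.
\]
Put $K_2=K(K-1)$.

\begin{proposition}[Conditional moments]\label{prop:power}
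Conditionally on the pilot sample, $S/K_2$ has mean $d$ and variance
\[
 4\theta^\top A\Gamma A\theta/K+2\sigma^2/K_2.
\]
If $d>0$, then, again conditionally,
\[
 P(S<K_2d/2)\le\frac{32\sigma}{Kd},\qquad
 E(1-U)\le64\Bigl(\frac\sigma{Kd}+\frac1{K^2}\Bigr).
\]
\end{proposition}
\begin{proof}
Substituting $W_k=\theta+(W_k-\theta)$ splits $S$ into a constant and uncorrelated linear and bilinear terms, which gives the mean and variance. We may assume $z=\sigma/(Kd)\le1$. Since $\theta^\top A\Gamma A\theta\le d\sigma$ and $K_2\ge K^2/2$, Chebyshev's inequality bounds the probability by $16(z+z^2)\le32z$. Next,
\[
 E\,E_\varepsilon S(\varepsilon)^2=2K_2E(W_1^\top AW_2)^2\le2K_2(\sigma+d)^2.
\]
On $\{S\ge K_2d/2\}$ we have $1-U\le4E_\varepsilon S(\varepsilon)^2/(K_2d)^2$. The expectation of this bound is at most $32(z^2+K^{-2})$.
\end{proof}

\begin{theorem}[Dimension-free OPS MANOVA]\label{thm:main}
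\leavevmode
\begin{enumerate}
\item[(a)] Assume $H_0$ and that at least one $\Sigma_{a,E}$ is nonzero. For all $q$, $g$, sample sizes, and weights,
\begin{equation}\label{eq:main}
 \sup_x\bigl|P(T_n^\star\le x)-P(\chi^2_{3q(g-1)}\le x)\bigr|
 \le C\Bigl(\frac{\kappa^6}K\Bigr)^{1/14},
\end{equation}
where $C$ is an absolute constant.
\item[(b)] Take $A=A_{\rm cov}$, $K\to\infty$, and $K=o(m)$. Under the classical conditions, and under alternatives contiguous to them, $T_n^\star-T_n^{\OPS}\to0$ in probability.
\item[(c)] Take $A=A_{\rm cov}$ and $K\to\infty$. For any fixed distributions whose extrinsic means are not all equal, $T_n^\star\to\infty$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Condition on the pilot sample. By Proposition~\ref{prop:mom}(c), $\theta=0$ and $\sigma>0$. Multiplying $A$ by a positive scalar does not change $U$, so we may assume $2K_2\sigma^2=1$. Put $Z_k=A^{1/2}W_k$. Let $S^G$ be the form $S=\sum_{j\ne k}\langle Z_j,Z_k\rangle$ evaluated at independent centered Gaussian vectors with the same covariance, and let $H$ be its distribution function.

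The Carbery--Wright inequality \cite{CaWr} states that a polynomial $f$ of degree at most two in a Gaussian vector, with $Ef^2>0$, satisfies $P\{|f|\le\delta(Ef^2)^{1/2}\}\le C\sqrt\delta$. Since $\var S^G=1$,
\begin{equation}\label{eq:anti}
 P(|S^G-x|\le\delta)\le C\sqrt\delta\qquad\text{for all }x\in\R,\ \delta>0.
\end{equation}
In particular, $H$ is continuous.

Let $Z_1',\ldots,Z_K'$ be independent, centered, and $81\kappa^2$-regular, with the covariance of $Z_1$. The part of $\sum_{j\ne k}\langle Z_j',Z_k'\rangle$ that involves $Z_k'$ is $L_k=2\langle Z_k',\sum_{j\ne k}Z_j'\rangle$. Proposition~\ref{prop:mom}(a) gives
\begin{equation}\label{eq:infl}
 EL_k^2=2/K,\qquad EL_k^4\le C\kappa^4/K^2.
\end{equation}
Replace the $Z_k'$ by Gaussian vectors one at a time, and expand a smooth function $f$ to second order in $L_k$. The first two conditional moments of $L_k$ are unchanged by the replacement, and \eqref{eq:infl} holds at every stage. Each replacement therefore changes the expectation by at most $C\norm{f'''}_\infty\kappa^3K^{-3/2}$. Apply this to $Z_k'=Z_k$ and to $Z_k'=\varepsilon_kZ_k$. With $\widehat f=E_\varepsilon f(S(\varepsilon))$, we obtain
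\begin{equation}\label{eq:lind}
 |Ef(S)-Ef(S^G)|+|E\widehat f-Ef(S^G)|\le C\norm{f'''}_\infty\kappa^3K^{-1/2}.
\end{equation}

Let $\widehat f_k$ be $\widehat f$ with $Z_k$ replaced by zero, and take $Z_j'=\varepsilon_jZ_j$ in $L_k$. Averaging over $\varepsilon_k$ removes the first-order Taylor term, so $|\widehat f-\widehat f_k|\le\norm{f''}_\infty E_\varepsilon L_k^2$. The Efron--Stein inequality and \eqref{eq:infl} give
\begin{equation}\label{eq:es}
 \var\widehat f\le\sum_kE(\widehat f-\widehat f_k)^2\le C\norm{f''}_\infty^2\kappa^4/K.
\end{equation}

Put $\delta=(\kappa^6/K)^{1/7}$; we may assume $\delta\le1$. Bound the indicator of $(-\infty,x)$ above and below by $[0,1]$-valued functions $f$ that agree with it outside $[x-\delta,x+\delta]$ and satisfy $\norm{f^{(j)}}_\infty\le C\delta^{-j}$ for $j\le3$. The right sides of \eqref{eq:lind} and \eqref{eq:es} are then at most $C\sqrt\delta$ and $C\delta^3$. Write $\widehat H(x)=P_\varepsilon\{S(\varepsilon)<x\}$, and let $\eta$ be a sufficiently large absolute multiple of $\sqrt\delta$. By \eqref{eq:anti} and Chebyshev's inequality, for every $x$,
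\begin{equation}\label{eq:cdf}
 |P(S<x)-H(x)|\le C\sqrt\delta,\qquad
 P\{|\widehat H(x)-H(x)|\ge\eta\}\le C\delta^2.
\end{equation}

Now $U=\widehat H(S)$ and $\widehat H$ is nondecreasing. Let $u\in[0,1]$. If $u+\eta<1$, choose $x$ with $H(x)=u+\eta$ and use
\[
 \{U\le u\}\subset\{S<x\}\cup\{\widehat H(x)\le u\}.
\]
If $u-\eta>0$, choose $x$ with $H(x)=u-\eta$ and use
\[
 \{S<x\}\subset\{U\le u\}\cup\{\widehat H(x)>u\}.
\]
By \eqref{eq:cdf}, these give the two sides of $|P(U\le u)-u|\le C\sqrt\delta$; each side is trivial in the omitted case. Integrating over the pilot sample and using $P(\mathcal E_{1/K})\le1/K$ proves \eqref{eq:main}.

(b) Let $\nu$ be the common extrinsic mean and $x_a=\mathsf R_a^{-1}B(\nu)^\top\bar Y_a$. The vector $x=(x_1,\ldots,x_g)$ is centered with covariance $\Omega=\diag(\Sigma_{a,E}/n_a)$. Define $\mathcal Cx=(\mathsf R_1\mathsf R_a(x_a-x_1))_{a\ge2}$. The matrix $\mathcal C$ has rank $p$, and its kernel consists of the vectors $(c,\ldots,c)$.

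The delta method gives $u_a=x_a-B(\nu)^\top(v_n-\nu)+o_p(n^{-1/2})$, and $G_a\to\Sigma_{a,E}$ in probability. The shift common to all groups does not affect the minimum defining $T_n^{\OPS}$. The generalized least-squares identity therefore yields
\begin{equation}\label{eq:gls}
 T_n^{\OPS}=(\mathcal Cx)^\top(\mathcal C\Omega\mathcal C^\top)^{-1}\mathcal Cx+o_p(1).
\end{equation}

Here $h\to\infty$ and $hK/m\to1$, and batches $1,\ldots,K$ omit only $o(n)$ observations. The bilinear parts of the $W_k$ are i.i.d.\ and centered, so their average is $O_p(h^{-1}K^{-1/2})=o_p(n^{-1/2})$. By \eqref{eq:linear}, the average $\bar W$ of the contrasts satisfies $\bar W^\circ=\mathcal Cx+o_p(n^{-1/2})$. The matrices $m\mathcal C\Omega\mathcal C^\top$ and $h\cov(W_1^\circ)$ have the same positive definite limit, and $\widehat G$ converges to it in probability. The vectors $\sqrt hW_k^\circ$ have bounded fourth moments, so their empirical second moment matrix has this limit too. With \eqref{eq:gls}, this gives
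\[
 \frac hKS=hK\,\bar W^\top A\bar W-\frac hK\sum_kW_k^\top AW_k
 =T_n^{\OPS}-p+o_p(1).
\]
The same decomposition shows that the distribution function of $hS^G/K+p$, given the pilot sample, converges in probability to $F_p$. By \eqref{eq:cdf}, so does the $P_\varepsilon$-distribution function of $hS(\varepsilon)/K+p$. The convergence is uniform because $F_p$ is continuous. Hence $U=F_p(T_n^{\OPS})+o_p(1)$.

By the proof of (a), $U$ is asymptotically uniform. Since $F_p^{-1}$ is uniformly continuous on compact subsets of $(0,1)$ and $P(\mathcal E_{1/K})\to0$, the claim follows under the classical conditions. Convergence to zero in probability is preserved by contiguity.

(c) If $\theta=0$, then some pair of mean directions is antipodal. Since $r_{1/K}\to0$, Proposition~\ref{prop:screen} gives $P(\mathcal E_{1/K})\to1$. Suppose $\theta\ne0$. With constants depending on $q$ and $g$, we have $\norm{\widehat G}\le C$, $\norm A\le h$, and $\norm\Gamma_F\le C/h$. Also $\theta^\circ\ne0$, because vectors parallel to the nonzero vector $\mu_1^s$ are parallel to each other. Thus $d\ge c\norm{\theta^\circ}^2$ and $\sigma\le C$. Proposition~\ref{prop:power} gives $U\to1$ in probability.
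\end{proof}

\begin{remark}[Scope of the assumptions]
Parts (a) and (b) together imply \cite[Theorem~4.1]{APP}. The single choice $K=\lfloor m/\log m\rfloor$, $A=A_{\rm cov}$ satisfies all three parts. Part (a) applies to triangular arrays with $q$ and $g$ growing at any rate, resultants tending to zero at any rate, and arbitrarily unbalanced groups, provided $\kappa^6=o(K)$. If the landmarks split into independent blocks, Proposition~\ref{prop:mom}(a) bounds $\kappa$ by its largest value on one block. Some dependence on the distributions is unavoidable in \eqref{eq:main}: putting almost all mass at the common extrinsic mean gives every nonrandomized statistic an atom of mass close to one.
\end{remark}

\section{Power and Minimax Separation}
For $\rho>0$ and $\Lambda\ge1$, let $\mathcal P(\rho,\Lambda)$ be the class of models with
\[
 \rho_a^s\ge\rho,\qquad\norm{\Sigma_a}\le\Lambda\qquad\text{for all }a,s.
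\]
Independent landmarks satisfy the second condition with $\Lambda=1$. Throughout this section, $t=m\rho^2$.

\subsection{An Inverse-Free Weight}
Put $\omega_a^s=(\norm{X_{a,0}^s}^2+1/h)^{-1}$, and let $A_{\rm diag}$ multiply block $(a,b,s)$ by $\omega_a^s\omega_b^s$. This weight requires no knowledge of $\rho$ or $\Lambda$, and Theorem~\ref{thm:main}(a) applies to it.

\begin{proposition}[Signal and noise]\label{prop:diag}
Let $A=A_{\rm diag}$ and $u=1+1/(h\rho^2)$. On $\mathcal P(\rho,\Lambda)$,
\[
 E\sigma\le\sigma_0:=\frac{Cu\Lambda g^{3/2}\sqrt q}{h\rho^2},
 \qquad\text{and}\qquad E(1/d)\le\frac{4u^2}D\quad\text{if }D>0.
\]
\end{proposition}
\begin{proof}
Put $z_a^s=(\rho_a^s)^2\omega_a^s$. Then $E(1/z_a^s)\le2u$. Also $z_a^s\le h(\rho_a^s)^2$ always, and $z_a^s\le4$ when $\norm{X_{a,0}^s-\mu_a^s}\le\rho_a^s/2$. Since $E\norm{X_{a,0}^s-\mu_a^s}^4\le C/h^2$, Markov's inequality gives $E(z_a^s)^2\le C$.

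By \eqref{eq:B}, $d=\sum z_a^sz_b^s\sin^2\varphi_{ab}^s$. Jensen's inequality gives $1/d\le D^{-2}\sum\sin^2\varphi_{ab}^s/(z_a^sz_b^s)$, and independence of the groups proves the second bound.

Condition on the pilot sample and write $X_{a,1}^s=\rho_a^s(\mu_{a,E}^s+e_a^s)$. The stacked vector $e$ satisfies $\norm{\cov e}\le\Lambda/(h\rho^2)$, and $E\norm{e_a^s}^2\le1/(h\rho^2)$. The vector $A^{1/2}(W_1-\theta)$ is the sum of a linear part $\mathcal Le$ and a bilinear part uncorrelated with it. For the linear part,
\[
 \norm{\mathcal Le}^2\le2\sum_{a,s}w_a^s\norm{e_a^s}^2,\qquad w_a^s=z_a^s\sum_{b\ne a}z_b^s.
\]
The Frobenius norm is monotone on positive semidefinite matrices, so
\[
 \norm{\cov(\mathcal Le)}_F\le\frac\Lambda{h\rho^2}\norm{\mathcal L^\top\mathcal L}_F
 \le\frac{4\Lambda}{h\rho^2}\Bigl(\sum_{a,s}(w_a^s)^2\Bigr)^{1/2}.
\]
Since $E(w_a^s)^2\le Cg^2$, the expectation is at most $C\Lambda g^{3/2}\sqrt q/(h\rho^2)$.

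For the bilinear part, fix $a<b$ and vectors $v^s\in\R^3$. Conditioning on $e_a$ gives
\[
 E\Bigl(\sum_s\langle v^s,B(e_a^s)^\top e_b^s\rangle\Bigr)^2
 \le\frac\Lambda{(h\rho^2)^2}\sum_s\norm{v^s}^2.
\]
Different pairs $(a,b)$ are uncorrelated. After weighting, the covariance of the bilinear part thus has Frobenius norm at most $\Lambda(h\rho^2)^{-2}\{3\sum(z_a^sz_b^s)^2\}^{1/2}$. The expectation of this is at most $C\Lambda g\sqrt q/(h\rho^2)^2$.
\end{proof}

\begin{theorem}[Power in arbitrary dimension]\label{thm:diag}
There is an absolute constant $C$ such that, if $A=A_{\rm diag}$ and $t\ge C\{K+\log(gq)\}$, every model in $\mathcal P(\rho,\Lambda)$ with $\Delta>0$ satisfies
\[
 P\{T_n^\star\le F_p^{-1}(1-\alpha)\}
 \le\frac C\alpha\Bigl\{\frac1K+\Bigl(\frac{\Lambda\sqrt{gq}}{m\rho^2\Delta}\Bigr)^{1/2}\Bigr\}.
\]
\end{theorem}
\begin{proof}
The condition on $t$ gives $\rho\ge4r_{1/K}$ and $h\rho^2\ge1$. If $R\ge1$, apply Proposition~\ref{prop:screen}. Otherwise $D\ge g\Delta/4$ by \eqref{eq:split}. Propositions~\ref{prop:power} and~\ref{prop:diag}, the bound $\min(1,z)\le\sqrt z$, and the Cauchy--Schwarz inequality give
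\[
 E(1-U)\le\frac{64}{K^2}+64\Bigl(\frac{E\sigma\,E(1/d)}K\Bigr)^{1/2}
 \le\frac{64}{K^2}+C\Bigl(\frac{\Lambda\sqrt{gq}}{Kh\rho^2\Delta}\Bigr)^{1/2}.
\]
Now use $Kh\ge m/3$ and Markov's inequality.
\end{proof}

\subsection{The Cost of Orientation}
Let all groups have size $m\ge3$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, fix $\Lambda\ge1$ and $\rho_0<1$, and let $0<\rho\le\rho_0$. In this subsection, constants may depend on $\alpha,\beta,\Lambda,\rho_0$. The \emph{minimax separation} $\Delta^*$ is the infimum of those $r>0$ for which some test on $\mathcal P(\rho,\Lambda)$ has rejection probability at most $\alpha$ whenever $\Delta=0$ and at least $1-\beta$ whenever $\Delta\ge r$. Trivially $\Delta^*\le gq$. Put
\[
 L=\log(eq),\qquad\ell=\min(m,L),\qquad\Theta=\rho\sqrt{m\ell}=\sqrt{t\ell}.
\]
We denote the Chebyshev polynomial of degree $J$ by $\mathsf T_J$.

\begin{proposition}[Detection of many reversals]\label{prop:poly}
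There is a test of level $\alpha/2$ on $\mathcal P(\rho,\Lambda)$ whose power is at least $1-\beta$ whenever $R\ge Cqe^{-c\Theta}$. Here $c$ and $C$ may also depend on $g$.
\end{proposition}
\begin{proof}
Put $\tau=\min(\alpha,\beta)/(2g^2)$ and $m'=\lfloor m/2\rfloor$. Let $M=C_1\sqrt{\ell/m}$, with $C_1\ge2$ so large that $M\ge\min(2,r_\tau\sqrt{m/m'})$. If $\rho\ge4M$, then $\rho\ge4r_\tau$, and rejecting on $\mathcal E_\tau$ suffices. Assume $\rho<4M$ and put $\gamma=\rho/(6M)<1$.

Let $X_a$ be the mean of the first $m'$ observations of group $a$, and put $r_a^s=\norm{X_a^s}+M$. By \eqref{eq:conc}, or surely if $M\ge2$, with probability at least $1-\tau$ all $\norm{X_a^s-\mu_a^s}$ are at most $M$. Condition on first halves for which this holds. Then $\rho_a^s\le r_a^s\le\rho_a^s+2M$, so $\gamma\le\rho_a^s/r_a^s\le1$.

Fix $a<b$ and put $z^s=\langle\mu_a^s,\mu_b^s\rangle/(r_a^sr_b^s)$. Under $H_0$, $z^s\in[\gamma^2,1]$, whereas $z^s<0$ for a reversed triple. With $J=\lfloor\ell/40\rfloor$, define
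\[
 f(z)=\Bigl\{\frac{\mathsf T_J(1+\gamma^2-z)}{\mathsf T_J(1+\gamma^2)}\Bigr\}^2.
\]
This polynomial is nonnegative and is at least one for $z\le0$. Since $\mathsf T_J(1+\gamma^2)\ge(1+\gamma)^J/2$, it is at most $4e^{-J\gamma}$ on $[\gamma^2,1]$.

The sum $\sum_sf(z^s)$ has degree at most $2J\le m'$ in each of $\mu_a$ and $\mu_b$. Let $V$ be its unbiased $U$-statistic estimator from the next $m'$ observations of each group, obtained by replacing each product of mean coordinates by the average of the corresponding products over distinct observations. We claim that
\begin{equation}\label{eq:varV}
 \var V\le2\Lambda q^{3/2}.
\end{equation}

This is trivial for $J=0$, so let $J\ge1$. As a polynomial in $(x,y)\in\R^4\times\R^4$, the expression $1+\gamma^2-\langle\mu_a^s/r_a^s+x,\mu_b^s/r_b^s+y\rangle$ has coefficients whose absolute values sum to at most $11$. The corresponding sum for $\mathsf T_J$ is at most $3^J$. Hence the part of $f(\langle\mu_a^s/r_a^s+x,\mu_b^s/r_b^s+y\rangle)$ of bidegree $(j,k)$ is given by a tensor $\mathcal A_{jk}^s$, symmetric in each set of arguments, with Frobenius norm at most $33^{2J}$.

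In the Hoeffding decomposition of $V$, the component of order $(j,k)\ne(0,0)$ is an average of $\binom{m'}j\binom{m'}k$ uncorrelated terms. Each term is the sum over $s$ of $\mathcal A_{jk}^s$ evaluated at $j$ independent vectors $(Y_{a,i}^s-\mu_a^s)/r_a^s$ and $k$ independent vectors $(Y_{b,i}^s-\mu_b^s)/r_b^s$. Condition on all observations but one and apply the covariance bound $\Lambda$ to that one. Then apply $E\norm{Y^s-\mu^s}^2\le1$ to the others. Since $r_a^s,r_b^s\ge M$, the variance of the term is at most $\Lambda q\,33^{4J}M^{-2(j+k)}$. Moreover, $2J/m'\le M^2$, so
\[
 \binom{m'}j\binom{m'}k\ge\Bigl(\frac{m'}{2J}\Bigr)^{j+k}\ge M^{-2(j+k)}.
\]
The components are uncorrelated, and therefore $\var V\le\Lambda q(2J+1)^233^{4J}\le\Lambda qe^{L/2}$. This proves \eqref{eq:varV}.

Put $v=(2\Lambda/\tau)^{1/2}q^{3/4}$, and reject if $V>4qe^{-J\gamma}+v$ for some pair $a<b$. By Chebyshev's inequality, the level is at most $g^2\tau\le\alpha/2$. The power is at least $1-2\tau$ if some pair has more than $4qe^{-J\gamma}+2v$ reversed landmarks. Finally, $J\gamma\ge\Theta/(240C_1)-1$, and $\rho<4M$ implies $\Theta<4C_1L$. Both $qe^{-J\gamma}$ and $q^{3/4}$ are thus at most $Cqe^{-c\Theta}$.
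\end{proof}

The lower bounds use landmarks supported on two antipodal points.

\begin{proposition}[Matching moments]\label{prop:match}
Let $J\ge1$ be an integer.
\begin{enumerate}
\item[(a)] In each of the cases
\begin{align}
 I&=\{2\rho\le|x|\le M\},&x_0&=0,&\eta&=e^{-3J\rho/M},&M&\ge4\rho,\label{eq:two}\\
 I&=[\rho,M],&x_0&=-\rho,&\eta&=e^{-J\sqrt{8\rho/(M-\rho)}},&M&>\rho,\label{eq:one}
\end{align}
there are probability measures $\pi_0$ on $I$ and $\pi_1$ on $I\cup\{x_0\}$ with the same first $J$ moments and with $\pi_1\{x_0\}\ge\eta$.
\item[(b)] Let $\pi_0,\pi_1$ be probability measures on $[-M,M]$ with the same first $J$ moments. Given $x$, let $\xi_1,\ldots,\xi_N$ be independent signs with means $x+c_i$, where $|c_i|\le\min(1/2,1-M)$. The two mixture laws of $(\xi_i)$ coincide if $J\ge N$. If $J<N$ and $M\le\frac14\sqrt{J/N}$, their total variation distance is at most $e^{-J/2}$.
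\end{enumerate}
\end{proposition}
\begin{proof}
By Chebyshev's extremal property, a polynomial of degree at most $J$ that is bounded by one on $[-1,1]$ is bounded at $\pm(1+w)$ by $\mathsf T_J(1+w)\le e^{J\sqrt{2w}}$. We deduce that $|f(x_0)|\le\eta^{-1}\sup_I|f|$ for every $f$ of degree at most $J$. In case \eqref{eq:one}, rescale $I$ and take $w=4\rho/(M-\rho)$. In case \eqref{eq:two}, write the even part of $f$ as a polynomial of degree at most $J/2$ in $x^2\in[4\rho^2,M^2]$, and take $w=8\rho^2/(M^2-4\rho^2)$.

By the Hahn--Banach and Riesz theorems, evaluation of these polynomials at $x_0$ is represented by a signed measure $\nu_+-\nu_-$ on $I$ of total variation at most $1/\eta$. The measures $\nu_+$ and $\nu_-+\delta_{x_0}$ have equal moments of orders $0,\ldots,J$, and their common mass is at most $1/\eta$. Normalizing them proves (a).

In (b), the likelihood ratio with respect to $x=0$ is $\prod_i(1+x\zeta_i)$, where $\zeta_i=(\xi_i-c_i)/(1-c_i^2)$. It has degree $N$ in $x$, which settles the case $J\ge N$. At $x=0$, the $\zeta_i$ are independent and centered, with variances at most $2$. By orthogonality, the squared $L^2$ distance between the two mixture likelihood ratios is at most
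\[
 4\sum_{k>J}\binom Nk(2M^2)^k\le4\sum_{k>J}(e/8)^k\le4e^{-J}.
\]
Total variation is at most half of the $L^2$ distance.
\end{proof}

\begin{theorem}[Minimax separation of extrinsic OPS means]\label{thm:minimax}
\leavevmode
\begin{enumerate}
\item[(a)] There are constants $c,C$, independent of $q,g,m,\rho$, such that
\begin{align*}
 c\,\frac{\sqrt{gq}}{m\rho^2}\le\Delta^*&\le C\,\frac{\sqrt{gq}}{m\rho^2}
 &&\text{if }m\rho^2\ge C\log(gq),\\
 \Delta^*&\ge(gq)^{3/4}/3
 &&\text{if }m\rho^2\le c\log(gq)\text{ and }gq\ge C.
\end{align*}
\item[(b)] For each $g$ there are constants $c,C$ such that, for all $q\ge1$, $m\ge3$, and $0<\rho\le\rho_0$,
\[
 c\Bigl\{\min\Bigl(q,\frac{\sqrt q}{m\rho^2}\Bigr)+qe^{-C\Theta}\Bigr\}
 \le\Delta^*\le
 C\Bigl\{\min\Bigl(q,\frac{\sqrt q}{m\rho^2}\Bigr)+qe^{-c\Theta}\Bigr\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Take $K=2$ and $A=A_{\rm diag}$, and reject if $S>4\sigma_0/\alpha$, with $\sigma_0$ and $u$ as in Proposition~\ref{prop:diag}. Under $H_0$, Proposition~\ref{prop:power} gives $E|S|\le2\sigma_0$, so the level is at most $\alpha/2$. If $D>0$, then with probability at least $1-2\beta/3$ we have $\sigma\le3\sigma_0/\beta$ and $d\ge\beta D/(12u^2)$. Conditionally on the pilot sample, $P(S<d)\le16\sigma/d$. The power is therefore at least $1-\beta$ when $D\ge Cu^2\sigma_0$. Since $h\ge m/6$, it suffices that
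\begin{equation}\label{eq:axes}
 D\ge C(1+1/t)^3g^{3/2}\sqrt q/t.
\end{equation}

If $t\ge C\log(gq)$, also reject on $\mathcal E_\tau$ with $\tau=\min(\alpha/2,\beta)$. Proposition~\ref{prop:screen} and \eqref{eq:split} give the upper bound in (a).

For (b), combine the test based on $S$ with that of Proposition~\ref{prop:poly}. By \eqref{eq:split},
\[
 \Delta^*\le C\{(1+1/t)^3\sqrt q/t+qe^{-c\Theta}\}.
\]
This is the claim if $t\ge1$. If $t<1\le\Theta$, then $1/t\le L$ and $\Theta\le\sqrt L$, so the first term is at most $C\sqrt qL^4\le Cqe^{-\Theta}$. If $\Theta<1$, use $\Delta^*\le gq$.

\emph{The Euclidean lower bound.} Put $\tau_0=(1-\alpha-\beta)/3$. To prove $\Delta^*\ge r$, it suffices to find a prior on null models and a prior giving $\{\Delta\ge r\}$ probability at least $1-\tau_0$, with mixture laws within total variation $\tau_0$. All models below have independent landmarks and resultants at least $\rho$, so they lie in $\mathcal P(\rho,1)$. Let $\mathbf e,\mathbf e'\in\R^4$ be orthonormal. Call $(a,s)$ \emph{active} if $a\le g/2$. There are $n_*=q\lfloor g/2\rfloor\ge gq/3$ active pairs.

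Let $Y_a^s=\rho\mathbf e+\sqrt{1-\rho^2}\,\xi_a^s\mathbf e'$, where $\xi_a^s$ is a random sign. In the null model all signs have mean zero. Under the second prior, the active pairs receive independent equiprobable means $\pm\delta$, with $\delta^2=c\min\{\rho^2,1/(m\sqrt{n_*})\}$. The second moment of the mixture likelihood ratio is
\[
 \Bigl\{\frac{(1+\delta^2)^m+(1-\delta^2)^m}2\Bigr\}^{n_*}
 \le\cosh(m\delta^2)^{n_*}\le e^{c^2/2},
\]
so the total variation is at most $\tau_0$ for small $c$. Each active extrinsic mean is at squared distance at least $\delta^2(1-\rho^2)/(2\rho^2)$ from $\mathbf e$, and at least half of the groups are inactive. Hence
\begin{equation}\label{eq:ingster}
 \Delta^*\ge c\min(gq,\sqrt{gq}/t).
\end{equation}
This completes the first line of (a).

\emph{The threshold in} (a). Let inactive coordinates equal $\mathbf e$. Let each active coordinate take the values $\pm\mathbf e$ with mean $x\mathbf e$, where the parameters $x$ are drawn independently from $\pi_0$, or independently from $\pi_1$, in case \eqref{eq:one}. The first prior is supported on $H_0$. Under the second, each coordinate with $x=x_0$ contributes at least $2$ to $\Delta$. Chebyshev's inequality for the binomial count shows that $\Delta\ge n_*\eta$ with probability at least $1-\tau_0$, provided $n_*\eta\ge4/\tau_0$.

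Put $J_0=\lceil2\log(n_*/\tau_0)\rceil$, so that $2\log(gq)\le J_0\le C\log(gq)$. If $J_0<m$, take $J=J_0$ and $M=\frac14\sqrt{J/m}$; then $\rho/M=4\sqrt{t/J_0}\le1/2$ when $t\le c\log(gq)$. If $J_0\ge m$, take $J=m$ and $M=1$. In both cases, Proposition~\ref{prop:match}(b), with $N=m$ and $c_i=0$, bounds the total variation of the full mixtures by $\tau_0$. In both cases also
\[
 \log(1/\eta)\le CJ_0^{3/4}t^{1/4}\le\tfrac14\log(gq)
\]
when $t\le c\log(gq)$ with $c$ small. Thus $n_*\eta\ge(gq)^{3/4}/3$, which proves the second line of (a).

\emph{The lower bound in} (b). Constants may now depend on $g$. We show that, for a suitable $C_2$,
\begin{equation}\label{eq:either}
 \Delta^*\ge qe^{-C_2\Theta}\qquad\text{or}\qquad qe^{-C_2\Theta}\le4/\tau_0.
\end{equation}
This suffices together with \eqref{eq:ingster}. Indeed $\Theta\ge\sqrt t$, so in the second case $qe^{-(C_2+1)\Theta}\le C\min(1,1/t)\le C\Delta^*$.

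Put $N=gm$, $J=\min\{N,\lceil2\log(q/\tau_0)\rceil\}$, and $M=\frac14\sqrt{J/N}$. Then $c\ell\le J\le C\ell$. Suppose first that $M\ge4\rho$. Independently for each landmark, draw one parameter $x$ from $\pi_0$, or from $\pi_1$, in case \eqref{eq:two}. Let the landmark take the values $\pm\mathbf e$, with mean $(x-\rho)\mathbf e$ in group $1$ and $(x+\rho)\mathbf e$ in the other groups. All resultants are at least $\rho$. The directions agree if $x\in I$, whereas $x=0$ contributes at least $2$ to $\Delta$. By Proposition~\ref{prop:match}(b), the full mixtures either coincide or are within total variation $qe^{-J/2}\le\tau_0$. Moreover,
\[
 \log(1/\eta)=12\rho\sqrt{NJ}\le C\Theta.
\]
The binomial bound used above gives \eqref{eq:either}.

If $M<4\rho$, then $t\ge cJ$, and so $\Theta\ge cJ$. When $J<N$ we have $J\ge L$, and the second case of \eqref{eq:either} holds. When $J=N$ we have $\Theta\ge cm$. We then use the construction from the proof of (a), with $m$ matched moments on $I=[\rho,1]$. Its two mixtures coincide, $n_*\ge q$, and $\log(1/\eta)\le m\sqrt{8/(1-\rho_0)}\le C\Theta$. Again \eqref{eq:either} follows.
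\end{proof}

\begin{remark}[Axes, directions, and nonfocality]
By \eqref{eq:axes}, differences between the axes of the means are detectable at the Euclidean rate as soon as $m\rho^2\ge1$. The extra term in Theorem~\ref{thm:minimax}(b) is therefore the price of orientation. For fixed $g$, $m$, and $\rho$, and $q\to\infty$, axis differences with $D$ of order $\sqrt q$ can be detected, while a positive fraction of reversed landmarks can escape every test.

Part (b) also makes the nonfocality assumption quantitative. For fixed $g$, we have $\Delta^*=o(q)$ if and only if $m\rho^2\min\{m,\log(eq)\}\to\infty$. This condition can hold even when $m\rho^2\to0$, where no single mean direction can be estimated consistently over the class.
\end{remark}

\section{Discussion}
Equal extrinsic OPS means satisfy bilinear quaternion equations in the ambient means. Estimating these equations without bias, with weights from a separate pilot sample, gives a chi-square approximation whose error does not grow with the number of landmarks or groups. With the covariance weight, the test has the same local asymptotic power as that of \cite{APP} under the classical conditions. With the diagonal weight and $K$ large, it attains the minimax rate once $m\rho^2\ge C\{K+\log(gq)\}$.

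Three limitations remain. First, \eqref{eq:main} concerns $T_n^\star$, which depends on the division into batches; we make no claim about $T_n^{\OPS}$ in growing dimension. Second, the exponent $1/14$ is not claimed to be optimal. The joint statistic is defined for the facial data of \cite{APP}, but the bound does not certify its level with six observations per group. Third, the constants in the two exponents of Theorem~\ref{thm:minimax}(b) differ, and for growing $g$ we have located the logarithmic threshold without determining the rate below it.

\end{document}
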